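\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\oppo}{\texttt{OPPO+}}

\title{\LARGE A Short Analysis of Optimistic Proximal Policy Optimization\\ in Linear Markov Decision Processes}
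\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong and Zhang (2023) introduced \oppo, a batched optimistic form of proximal policy optimization for adversarial linear Markov decision processes with full information. They bounded its regret by $\tilde\cO(d^{3/4}H^2K^{3/4}+d^{5/2}H^2K^{1/2})$, for dimension $d$, horizon $H$ and $K$ episodes. We give a short proof for the same algorithm and tuning, and the second term of the bound disappears. The idea is to measure the regret of each batch with the value estimate computed \emph{after} that batch. This estimate contains the rewards and the data of the batch, so there is no reward mismatch and no outdated bonus to control. The only probabilistic tools are Hoeffding's lemma and Markov's inequality. The proof covers arbitrary rewards fixed in advance, which is the case the original argument supports, and also adaptively chosen linear rewards. We show by an example that the theorem is false if rewards may be both arbitrary and adaptive.
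\end{abstract}

\section{Introduction}

Proximal policy optimization (PPO) \citep{schulman2017} is a standard method in reinforcement learning, and the linear Markov decision process (MDP) of \citet{jin2020} is a standard model for studying exploration with function approximation. After \citet{cai2020} analyzed an optimistic PPO in linear mixture MDPs, \citet{zhong2023} treated linear MDPs. Their algorithm, \oppo, changes its policy once per batch of episodes and evaluates it on the average reward of the preceding batch. Their main result (Theorem~3.1 there) states that, for $K\ge d^3$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:zz}
\Reg(K)\le \cO\big(d^{3/4}H^2K^{3/4}\log|\cA|\cdot\iota\big)+\cO\big(d^{5/2}H^2K^{1/2}\cdot\iota\big),
\qquad \iota=\log(dHK|\cA|/\delta),
\end{equation}
where $\cA$ is the action set. The proof uses nineteen lemmas, six of which are quoted from other papers.

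\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.5cm}|p{6.8cm}|p{5.4cm}|}
\hline
 & \citet{zhong2023} & This paper\\ \hline
Reward mismatch & Reindexing, a further value difference step, policy stability & Absent; policy stability is used once, at a single state\\ \hline
Outdated bonus & Doubling argument, determinant ratio lemma & Absent\\ \hline
Sum of bonuses & Azuma--Hoeffding, elliptical potential lemma & One use of Markov's inequality\\ \hline
Regression error & Self-normalized vector martingales, covers of three function classes & Hoeffding's lemma on one grid\\ \hline
Regret & $\tilde\cO(d^{3/4}H^2K^{3/4}+d^{5/2}H^2K^{1/2})$ & $\tilde\cO(d^{3/4}H^2K^{3/4})$\\ \hline
\end{tabular}
\caption{Two analyses of the same algorithm with the same tuning.}
\label{table:comp}
\end{table}

Much of that work is caused by the choice of regret decomposition. We change the decomposition and obtain the following.
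\begin{itemize}
\item We prove \eqref{eq:zz} from four lemmas. Three take a few lines each, and the fourth takes about a page. No result on MDPs, linear bandits or self-normalized processes is quoted. Table~\ref{table:comp} compares the two proofs.
\item Our bound is $\cO(d^{3/4}H^2K^{3/4}\iota)$. It saves a factor $\log|\cA|$ and removes the second term of \eqref{eq:zz}, which up to logarithms is the larger one whenever $K<d^7$.
\item The model of \citet{zhong2023}, read literally, allows rewards that are nonlinear and adaptive at once. In that generality \oppo{} can have linear regret (Proposition~\ref{prop:counter}), so the statement needs a hypothesis on the rewards. Ours includes the one that their proof uses implicitly (Remark~\ref{rem:adversary}).
\end{itemize}

\subsection{Challenges and Our Simplifications}

\paragraph{Challenge 1: The Estimate Is One Batch Behind.}
During batch $i$ the learner plays a policy $\pi^{i-1}$ and holds an estimate $Q^{i-1}$ built from the first $i-1$ batches. Expanding the regret around $Q^{i-1}$ creates two errors. The rewards in $Q^{i-1}$ belong to the wrong batch. Also, its exploration bonus ignores the data gathered during batch $i$, so it can be much larger than the bonus that a potential argument controls. Counting the batches in which this happens produces the second term of \eqref{eq:zz}.

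\paragraph{Simplification 1: Expanding around the Next Estimate.}
The expansion is a telescoping identity and holds for any functions, whether or not the learner knows them yet. We apply it to $Q^i$, the estimate computed once batch $i$ has ended. Its reward is exactly the average reward of batch $i$. Its bonus uses all the data of the batch, and is therefore \emph{at most} the up-to-date bonus of each episode in it. The price is that $Q^i$ evaluates $\pi^i$ while the learner played $\pi^{i-1}$. These policies differ by one exponential-weights step, whose cost is bounded in one line.

\paragraph{Challenge 2: The Regression Target Depends on the Data.}
Each regression has an estimated value function as its target, so a uniform deviation bound is needed. The original proof covers the class of Q-functions, then the class of policies, then the class of value functions, and inserts the result into a self-normalized inequality.

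\paragraph{Simplification 2: One Scalar Function on a Cube.}
We keep the central observation of \citet{zhong2023}: after $L$ updates, the value function depends on $\cO(Ld^2)$ parameters. Treating the regression error as $d$ further parameters does not change this order. What remains is a scalar sum indexed by a cube, which Hoeffding's lemma bounds on a grid.

\subsection{Related Works}

\paragraph{Policy Optimization in Linear MDPs.}
Apart from \citet{zhong2023}, the closest work is \citet{he2026}, which studies a differentially private version of \oppo. It follows the original decomposition and retains the term $d^{5/2}H^2K^{1/2}$. It handles adaptive linear rewards by adding their coefficients to the cover, as we do. We know of no earlier proof of \eqref{eq:zz} that avoids the two errors of Challenge~1.

Other papers change the algorithm, so their results do not imply \eqref{eq:zz}. \citet{liu2023} and \citet{viano2024} regress on fresh on-policy data. In the latter, each batch is evaluated with its own data by design, and our decomposition gives \oppo{} a similar benefit without modifying it. For linear rewards, \citet{sherman2023} and \citet{cassel2024} reach $\sqrt K$ regret, using a reward-free warm-up and contracted features, respectively. Efficient algorithms with this rate are now known under bandit feedback as well \citep{liu2026,kulkarni2026,levy2026}.

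\paragraph{Origins of the Techniques.}
The telescoping identity is a form of the value difference lemma \citep{cai2020,shani2020}. Passing to the next iterate and paying for stability is in the spirit of the be-the-leader argument \citep{kalai2005}. The exponential-weights calculation is classical \citep{cesa2006}, and the stability inequality for consecutive policies appears in \citet{zhong2023}. Uniform concentration over a parametric value class goes back to \citet{jin2020}. The scalar sum we use is an offset process \citep{rakhlin2014,liang2015}. Lemma~\ref{lem:potential} merges the determinant argument of \citet{abbasi2011} with the usual proof of the multiplicative Chernoff bound. The treatment of outdated bonuses that we avoid also appears in \citet{wang2021}.

\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $[y]_0^c=\min\{c,\max\{0,y\}\}$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Lambda^2=v^\top\Lambda v$. Brackets $\la\cdot,\cdot\ra$ denote the inner product over actions. All functions are measurable.

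\paragraph{Episodic Adversarial MDPs.}
There is a state space $\cS$, a finite action set $\cA$, a horizon $H$, an initial state $x_1$, and unknown transition kernels $\cP_h(\cdot\mid x,a)$. We assume $|\cA|\ge2$, since otherwise the regret is zero. Put $(\PP_hV)(x,a)=\int V(x')\,\cP_h(\mathrm dx'\mid x,a)$. A policy $\pi$ consists of action distributions $\pi_h(\cdot\mid x)$, and its value for rewards $r=(r_h)_{h\in[H]}$ is
\[
J(\pi,r)=\sum_{h=1}^H\EE_\pi[r_h(x_h,a_h)].
\]
Throughout, $\EE_\pi$ integrates over a fresh trajectory of $\pi$ started at $x_1$. Anything computed from the learner's data is held fixed inside it.

\paragraph{Interaction Process and Learning Objective.}
Before episode $k\in[K]$, the adversary picks rewards $r_h^k:\cS\times\cA\to[0,1]$ and the learner picks a policy $\pi^{(k)}$. Let $\cF_k$ be the history up to this point. The learner then runs $\pi^{(k)}$, which produces the trajectory $(x_h^k,a_h^k)_h$, and is shown the functions $r_h^k$ in full. The regret is
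\[
\Reg(K)=\sup_\pi\sum_{k=1}^K\big(J(\pi,r^k)-J(\pi^{(k)},r^k)\big).
\]

\paragraph{Linear MDPs.}
We use the standard normalization. Both norm bounds below are also used by \citet[Appendix~A]{zhong2023}.

\begin{definition}[Linear MDP]\label{def:linear}
There are a known map $\phi:\cS\times\cA\to\RR^d$ and unknown $\RR^d$-valued signed measures $\mu_h$ with $\cP_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$. They satisfy $\|\phi(x,a)\|\le1$ and $\|\int f\,\mathrm d\mu_h\|\le\sqrt d$ for every $f:\cS\to[0,1]$.
\end{definition}

\begin{assumption}[Rewards]\label{asm:rewards}
We have $r_h^k=g_h^k+\phi^\top\xi_h^k$. The functions $g_h^k$ are arbitrary but fixed before the interaction. The vectors $\xi_h^k$ satisfy $\|\xi_h^k\|\le\sqrt d$ and may depend on the first $k-1$ episodes.
\end{assumption}

Taking $\xi=0$ gives an oblivious adversary with unrestricted rewards; if it is randomized, we condition on its randomness. Taking $g=0$ gives an adaptive adversary with linear rewards.

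\paragraph{Elementary Facts.}
Hoeffding's lemma \citep{hoeffding1963} says that if $X$ takes values in an interval of length $c$, then
\begin{equation}\label{eq:hoeffding}
\log\EE e^{tX}\le t\,\EE X+t^2c^2/8\qquad\text{for all }t\in\RR.
\end{equation}
Next, let $(\mathcal G_k)$ be a filtration and let $X_k$ be $\mathcal G_{k+1}$-measurable. The tower rule and Markov's inequality give
\begin{equation}\label{eq:markov}
\EE[e^{X_k}\mid\mathcal G_k]\le1\ \text{ for all }k\in[n]
\quad\Longrightarrow\quad
\Pr\Big(\sum_{k=1}^nX_k>t\Big)\le e^{-t}.
\end{equation}
Finally, let $p\propto e^{f}$ and $q\propto e^{f'}$ be distributions on $\cA$, where $f-f'$ takes values in an interval $[m,m+s]$. Then $e^{f'}\ge e^{-m-s}e^f$ and $\sum_a e^{f'(a)}\le e^{-m}\sum_a e^{f(a)}$. Hence
\begin{equation}\label{eq:softmax}
q\ge e^{-s}p\ge(1-s)p,\qquad\text{and so}\qquad \la Q,p-q\ra\le sH\quad\text{for all }Q:\cA\to[0,H].
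\end{equation}

\section{Algorithm}

Fix a batch size $B\in[K]$ and let $L=\lfloor K/B\rfloor$. Batch $i\in[L]$ consists of episodes $(i-1)B+1,\dots,iB$. Let $\bar r_h^i$ be the average of $r_h^k$ over this batch, let $\bar r_h^0=0$, and put
\[
\phi_h^k=\phi(x_h^k,a_h^k),\qquad
\Lambda_h^n=I_d+\sum_{k=1}^n\phi_h^k(\phi_h^k)^\top,\qquad
\Gamma_h^n(x,a)=\beta\,\|\phi(x,a)\|_{(\Lambda_h^n)^{-1}}.
\]
The bonus $\Gamma_h^n$ is pointwise nonincreasing in the number $n$ of episodes.

\begin{algorithm}[H]
\caption{\oppo{} \citep{zhong2023}, with regularization $\lambda=1$}\label{alg:oppo}
\begin{algorithmic}[1]
\REQUIRE Batch size $B$, step size $\alpha$, bonus scale $\beta$.
\FOR{$i=0,1,\dots,L$}
\STATE $V_{H+1}^i\leftarrow0$.
\FOR{$h=H,\dots,1$}
\STATE $\pi_h^i(a\mid x)\propto\exp\big(\alpha\sum_{j=0}^{i-1}Q_h^j(x,a)\big)$.\label{line:policy}
\STATE $w_h^i\leftarrow(\Lambda_h^{iB})^{-1}\sum_{k=1}^{iB}\phi_h^k\,V_{h+1}^i(x_{h+1}^k)$.
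\STATE $Q_h^i\leftarrow\bar r_h^i+\big[\phi^\top w_h^i+\Gamma_h^{iB}\big]_0^{H-h}$ and $V_h^i(x)\leftarrow\la Q_h^i(x,\cdot),\pi_h^i(\cdot\mid x)\ra$.
\ENDFOR
\STATE Play $\pi^i$ in all episodes $k$ with $iB<k\le\min\{(i+1)B,K\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We index estimates by the number of completed batches, so our $(\pi^i,Q^i,V^i)$ are the objects that \citet{zhong2023} compute at episode $iB+1$. They take $B$ to divide $K$. In that case the update $i=L$ comes after the last episode and serves only the analysis. Note that $Q_h^i$ and $V_h^i$ take values in $[0,H-h+1]$.

\begin{theorem}[Regret]\label{thm:main}
Consider a linear MDP with rewards satisfying Assumption~\ref{asm:rewards}. Let $\delta\in(0,1]$ and $\iota=\log(dHK|\cA|/\delta)$. Run Algorithm~\ref{alg:oppo} with any $B\in[K]$, with $\alpha=\sqrt{2B\log|\cA|/(KH^2)}$, and with $\beta\ge6dH\sqrt{K\iota/B}$. With probability at least $1-\delta$,
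\begin{equation}\label{eq:main}
\Reg(K)\le5H^2\sqrt{BK\log|\cA|}+4\beta H\sqrt{dK\iota}.
\end{equation}
In particular, if $K\ge d^3$, $B=\lceil\sqrt{d^3K}\,\rceil$ and $\beta=c\,d^{1/4}HK^{1/4}\iota^{1/2}$ with $c\ge6$, then with the same probability
\begin{equation}\label{eq:tuned}
\Reg(K)\le(4c+9)\,d^{3/4}H^2K^{3/4}\,\iota.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in \S\ref{sec:proof}.
\end{proof}

\begin{remark}[Comparison of the Bounds]
The tuning in \eqref{eq:tuned} is that of \citet{zhong2023}, with $B$ rounded to an integer, so \eqref{eq:tuned} implies \eqref{eq:zz}. For $K\le d^5$ the second term of \eqref{eq:zz} is at least of the trivial order $HK$. The bound \eqref{eq:tuned} is nontrivial as soon as $K\gg d^3H^4\iota^4$.
\end{remark}

\begin{remark}[The Adversary]\label{rem:adversary}
\citet{zhong2023} let the rewards depend on past trajectories and impose no structure on them. However, the function classes in their Appendix~B contain the average rewards as given functions, and the concentration lemma applied there requires a class fixed in advance. Their argument thus supports the case $\xi=0$ of Assumption~\ref{asm:rewards}. The next proposition, proved in \S\ref{app:counter}, shows that without some such assumption \eqref{eq:zz} fails for every fixed $\delta<1/256$ and arbitrarily large $K$.
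\end{remark}

\begin{proposition}\label{prop:counter}
Let $d=H=|\cA|=2$, let $L\ge64$ be a multiple of $4$, and let $K=8L^2$ and $B=\sqrt{d^3K}=8L$. There are a finite linear MDP and an adaptive adversary such that, for all $\alpha>0$ and $0\le\beta\le\sqrt K/24$, Algorithm~\ref{alg:oppo} has $\Reg(K)\ge K/128$ with probability at least $1/256$.
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The regret is at most $HK$, and $\iota\ge\log2$. So \eqref{eq:main} is trivial when $\beta>\sqrt K$, and we may assume
\begin{equation}\label{eq:range}
6dH\sqrt{L\iota}\le\beta\le\sqrt K.
\end{equation}
Define the estimated advantage and the Bellman error by
\[
A_h^i(x,a)=Q_h^i(x,a)-V_h^i(x),\qquad
\zeta_h^i=Q_h^i-\bar r_h^i-\PP_hV_{h+1}^i.
\]
Batch $i$ is played with $\pi^{i-1}$. We express its regret through $A^i$ and $\zeta^i$, which come from the update that follows it.

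\begin{lemma}[Regret Decomposition]\label{lem:decomposition}
For every policy $\pi$ and every $i\in[L]$,
\[
J(\pi,\bar r^i)-J(\pi^{i-1},\bar r^i)=\sum_{h=1}^H\big(\EE_\pi-\EE_{\pi^{i-1}}\big)\big[A_h^i(x_h,a_h)-\zeta_h^i(x_h,a_h)\big].
\]
\end{lemma}

\begin{proof}
We have $A_h^i-\zeta_h^i=\bar r_h^i+\PP_hV_{h+1}^i-V_h^i$. Under any policy $\pi'$, the sum over $h$ of the expectations of this function telescopes to $J(\pi',\bar r^i)-V_1^i(x_1)$. Take $\pi'=\pi$ and $\pi'=\pi^{i-1}$, and subtract.
\end{proof}

The two advantage terms obey deterministic bounds at each state.

\begin{lemma}\label{lem:advantage}
For all $h,x,a$ and all $i\in[L]$,
\[
\sum_{j=1}^LA_h^j(x,a)\le\frac{\log|\cA|}{\alpha}+\frac{\alpha H^2L}{8}+H,
\qquad
-\la A_h^i(x,\cdot),\pi_h^{i-1}(\cdot\mid x)\ra\le\alpha H^2.
\]
\end{lemma}

\begin{proof}
Both follow from the exponential form of the update; see \S\ref{app:advantage}.
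\end{proof}

The Bellman error is nonnegative and at most twice the bonus.

\begin{lemma}\label{lem:optimism}
Under \eqref{eq:range}, with probability at least $1-\delta/2$ we have $0\le\zeta_h^i\le2\Gamma_h^{iB}$ on $\cS\times\cA$ for all $(i,h)\in[L]\times[H]$.
\end{lemma}

\begin{proof}
We apply Hoeffding's lemma on a grid of parameters; see \S\ref{app:optimism}.
\end{proof}

It remains to sum bonuses, and we only need those that use all earlier episodes.

\begin{lemma}\label{lem:potential}
With probability at least $1-\delta/2$, for all $h\in[H]$,
\[
\sum_{k=1}^K\EE_{\pi^{(k)}}\big[\Gamma_h^{k-1}(x_h,a_h)\big]\le2\beta\sqrt{dK\iota}.
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:markov} to the increments of $\log\det\Lambda_h^k$; see \S\ref{app:potential}.
\end{proof}

Suppose that the events of Lemmas~\ref{lem:optimism} and~\ref{lem:potential} both hold. If episode $k$ lies in batch $i$, then $\pi^{(k)}=\pi^{i-1}$ and $k-1<iB$. Therefore
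\begin{equation}\label{eq:key}
0\le\zeta_h^i\le2\Gamma_h^{iB}\le2\Gamma_h^{k-1}.
\end{equation}
Since $J$ is linear in the reward, the regret of batch $i$ against $\pi$ is $B$ times the quantity in Lemma~\ref{lem:decomposition}. The episodes after batch $L$ contribute at most $BH$. We bound the advantage terms by Lemma~\ref{lem:advantage} and the Bellman errors by \eqref{eq:key}. These bounds hold for all $\pi$ simultaneously, and with $BL\le K$ they give
\[
\Reg(K)\le BH+\Big(\frac{BH\log|\cA|}{\alpha}+\frac{\alpha H^3K}{8}+BH^2\Big)+\alpha H^3K
+2\sum_{h=1}^H\sum_{k=1}^K\EE_{\pi^{(k)}}\big[\Gamma_h^{k-1}(x_h,a_h)\big].
\]
By Lemma~\ref{lem:potential}, the last term is at most $4\beta H\sqrt{dK\iota}$. By the choice of $\alpha$ and $B\le\sqrt{BK}$, the other terms sum to at most
\[
\Big(\frac1{\sqrt2}+\frac{9\sqrt2}{8}+\frac{2}{\sqrt{\log2}}\Big)H^2\sqrt{BK\log|\cA|}\le5H^2\sqrt{BK\log|\cA|}.
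\]
This proves \eqref{eq:main}. The tuning in \eqref{eq:tuned} satisfies $\sqrt{d^3K}\le B\le\min\{K,2\sqrt{d^3K}\}$, so the condition on $\beta$ holds. Then \eqref{eq:tuned} follows from \eqref{eq:main} and $5\sqrt{2\log|\cA|}\le9\iota$. \qed

\section{Conclusion}

When each batch of \oppo{} is charged to the estimate computed after it, the rewards match exactly and the bonus is controlled by monotonicity. This shortens the proof of the theorem of \citet{zhong2023} and removes the second term of their bound. The rate $K^{3/4}$ still comes from counting $\cO(Ld^2)$ parameters in Lemma~\ref{lem:optimism}. We do not know whether the unmodified algorithm admits a smaller bonus, and with it a better rate.

\appendix

\section{Remaining Proofs for the Main Theorem}

\subsection{Proof of Lemma~\ref{lem:advantage}}\label{app:advantage}

\begin{proof}
Fix $h$ and $x$ and drop them from the notation. Define $\pi^{L+1}$ by Line~\ref{line:policy} of Algorithm~\ref{alg:oppo}. By \eqref{eq:hoeffding},
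\[
\log\frac{\pi^{j+1}(a)}{\pi^j(a)}=\alpha Q^j(a)-\log\la e^{\alpha Q^j},\pi^j\ra\ge\alpha A^j(a)-\frac{\alpha^2H^2}{8}.
\]
Sum over $j\in[L]$. The left side sums to at most $\log|\cA|+\alpha H$, because $\pi^{L+1}(a)\le1$ and, by \eqref{eq:softmax}, $\pi^1(a)\ge e^{-\alpha H}/|\cA|$. This gives the first claim. For the second, \eqref{eq:softmax} with $s=\alpha H$ gives $-\la A^i,\pi^{i-1}\ra=\la Q^i,\pi^i-\pi^{i-1}\ra\le\alpha H^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{app:optimism}

\begin{proof}
By \eqref{eq:range} we have $4dH\le\sqrt K$, so $K\ge16$ and $\iota\ge1$. Since $\zeta_H^i=0$, we fix $i\in[L]$ and $h<H$. For $V:\cS\to[0,H]$ and $u\in\RR^d$, define
\[
\Psi(V,u)=\sum_{k=1}^{iB}(2\eta_ks_k-s_k^2),\qquad\text{where}\quad
\eta_k=V(x_{h+1}^k)-(\PP_hV)(x_h^k,a_h^k),\quad s_k=u^\top\phi_h^k.
\]

\emph{Step 1: $\Psi$ bounds the regression error.}
Let $\Lambda=\Lambda_h^{iB}$ and $\theta=\int V_{h+1}^i\,\mathrm d\mu_h$, so that $\PP_hV_{h+1}^i=\phi^\top\theta$ and $\|\theta\|\le H\sqrt d$. With $V=V_{h+1}^i$, the error $\hat u=w_h^i-\theta$ satisfies $\Lambda\hat u=\sum_k\eta_k\phi_h^k-\theta$. Hence
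\begin{equation}\label{eq:offset}
\|\hat u\|_\Lambda^2=2\hat u^\top\Lambda\hat u-\|\hat u\|_\Lambda^2
=\Psi(V_{h+1}^i,\hat u)-2\theta^\top\hat u-\|\hat u\|^2\le\Psi(V_{h+1}^i,\hat u)+dH^2.
\end{equation}

\emph{Step 2: a fixed pair.}
Let $(V,u)$ be deterministic. Given the history up to $(x_h^k,a_h^k)$, the number $s_k$ is known, and $\eta_k$ is centered and lies in an interval of length $H$. By \eqref{eq:hoeffding} with $t=4s_k/H^2$, the variables $X_k=2(2\eta_ks_k-s_k^2)/H^2$ satisfy the hypothesis of \eqref{eq:markov}. Thus, for all $t>0$,
\begin{equation}\label{eq:fixed}
\Pr\big(\Psi(V,u)>H^2t/2\big)\le e^{-t}.
\end{equation}

\emph{Step 3: parameters.}
Let $z$ list a vector $u\in\RR^d$ and triples $(\xi_j,w_j,M_j)\in\RR^d\times\RR^d\times\RR^{d\times d}$ for $0\le j\le i$. It has $D=d+(i+1)(2d+d^2)\le7Ld^2$ coordinates. Let $\bar g^j$ be the average of $g_{h+1}^k$ over batch $j$, with $\bar g^0=0$, and set
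\[
Q_j^z=\big[\bar g^j+\phi^\top\xi_j\big]_0^1+\big[\phi^\top w_j+\|M_j\phi\|\big]_0^{H-h-1},\qquad
\pi^z\propto\exp\Big(\alpha\sum_{j<i}Q_j^z\Big),\qquad
V^z=\la Q_i^z,\pi^z\ra.
\]
The map $z\mapsto V^z$ is deterministic by Assumption~\ref{asm:rewards}, and $0\le V^z\le H$. Write $\Psi(z)=\Psi(V^z,u)$.

We obtain $(V^z,u)=(V_{h+1}^i,\hat u)$ by taking $u=\hat u$, $w_j=w_{h+1}^j$, $M_j=\beta(\Lambda_{h+1}^{jB})^{-1/2}$, and $\xi_j$ equal to the average of $\xi_{h+1}^k$ over batch $j$, with $\xi_0=0$. This point lies in the cube $[-K,K]^D$. Indeed, every regression vector minimizes $\|w\|^2$ plus a sum of squared residuals, and this objective is at most $KH^2$ at $w=0$. So $\|w_j\|\le H\sqrt K$ and $\|\hat u\|\le H\sqrt K+H\sqrt d\le K$. Moreover $\|\xi_j\|\le\sqrt d$, and the entries of $M_j$ are at most $\beta$ in absolute value.

\emph{Step 4: rounding.}
Move $z$ within the cube by at most $\varepsilon$ in each coordinate. Each $Q_j^z$ changes by at most $3d\varepsilon$ at every point. By \eqref{eq:softmax} with $s=6\alpha Ld\varepsilon$, and since $\alpha HL\le\sqrt{2L\iota}$, the function $V^z$ changes by at most
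\[
3d\varepsilon+6\alpha HLd\varepsilon\le12d\sqrt{L\iota}\,\varepsilon\le2\beta\varepsilon\le K\varepsilon.
\]
So $\eta_k$ changes by at most $2K\varepsilon$ and $s_k$ by at most $K\varepsilon$, while $|\eta_k|\le K$ and $|s_k|\le K^2$. Each summand of $\Psi$ therefore changes by at most $8K^3\varepsilon$, and $\Psi$ by at most $8K^4\varepsilon$.

Take $\varepsilon=K^{-4}$ and split the cube into $K^{5D}$ subcubes of side $2\varepsilon$. Apply \eqref{eq:fixed} at their centers with
\[
t=\log(2HLK^{5D}/\delta)\le(5D+1)\iota\le36Ld^2\iota.
\]
With probability at least $1-\delta/(2HL)$, we get $\Psi\le18d^2H^2L\iota+8$ on the whole cube. On this event, \eqref{eq:offset} and \eqref{eq:range} give $\|\hat u\|_\Lambda^2\le27d^2H^2L\iota\le\beta^2$.

By Cauchy--Schwarz, $|\phi^\top\hat u|\le\Gamma_h^{iB}$ everywhere. Hence $\phi^\top w_h^i+\Gamma_h^{iB}$ lies between $\PP_hV_{h+1}^i$ and $\PP_hV_{h+1}^i+2\Gamma_h^{iB}$. Clipping to $[0,H-h]$ preserves this, because $\PP_hV_{h+1}^i\in[0,H-h]$. That is, $0\le\zeta_h^i\le2\Gamma_h^{iB}$. A union bound over $(i,h)$ finishes the proof.
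\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\begin{proof}
Fix $h$. Let $y_k=\|\phi_h^k\|^2_{(\Lambda_h^{k-1})^{-1}}\in[0,1]$ and $m_k=\EE[y_k\mid\cF_k]$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, we have $\EE[1/(1+y_k)\mid\cF_k]\le e^{-m_k/2}$. So \eqref{eq:markov} applies to $X_k=m_k/2-\log(1+y_k)$. Also $\det\Lambda_h^k=(1+y_k)\det\Lambda_h^{k-1}$. Thus, with probability at least $1-\delta/(2H)$,
\[
\frac12\sum_{k=1}^Km_k\le\log\det\Lambda_h^K+\log\frac{2H}{\delta}\le d\log(1+K)+\iota\le2d\iota.
\]
By Cauchy--Schwarz, the sum in the lemma is at most $\beta\sum_k\sqrt{m_k}\le\beta\sqrt{4dK\iota}$. Now take a union bound over $h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Let $\cA=\{1,2\}$ and $\cS=\{x_1\}\cup U$, where $U$ consists of $4K$ further states. From any state, action $1$ leads to a uniform point of $U$ and action $2$ leads to $x_1$. This is a linear MDP in which $\phi(x,a)$ is the $a$-th basis vector of $\RR^2$. The rewards are
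\[
r_1^k(x,a)=\tfrac12\cdot\mathbf 1\{a=2\},\qquad
r_2^k(x,a)=\mathbf 1\big\{x\in U\setminus\{x_2^1,\dots,x_2^{k-1}\}\big\}.
\]
In every episode, starting with action $1$ is worth at least $3/4$, and starting with action $2$ is worth $1/2$. So $\Reg(K)\ge W/4$, where $W=\sum_k\pi_1^{(k)}(2\mid x_1)$. Let $N$ be the number of episodes that start with action $2$; then $\EE N=\EE W$.

We claim that $N+W\ge K/8$ on every run. Suppose that $N<K/8$. Then, for each $i\ge L/4$, more than $K/8$ of the first $iB$ episodes start with action $1$. The function $V_2^i=\bar r_2^i$ vanishes at $x_2^k$ for all $k\le(i-1)B$, so at most $B$ regression targets are nonzero. As $\Lambda_1^{iB}$ is diagonal,
\[
Q_1^i(x_1,1)\le\frac{B}{K/8}+\frac{\beta}{\sqrt{K/8}}\le\frac14\qquad\text{for all }i\ge L/4.
\]
For every $i$ we also have $Q_1^i(x_1,1)\le1$ and $Q_1^i(x_1,2)\ge1/2$. Hence, for $i\ge3L/4$,
\[
\sum_{j=0}^{i-1}\big(Q_1^j(x_1,2)-Q_1^j(x_1,1)\big)\ge-\frac12\cdot\frac L4+\frac14\cdot\frac L2=0.
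\]
So action $2$ has probability at least $1/2$ at the first step of each of the last $K/4$ episodes. This gives $W\ge K/8$ and proves the claim.

It follows that $\EE W\ge K/16$ and $\EE[\Reg(K)]\ge K/64$. Since $\Reg(K)\le2K$, the probability that $\Reg(K)\ge K/128$ is at least $(K/64-K/128)/(2K)=1/256$.
\end{proof}

\end{document}
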